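# Robust mean–variance portfolios and moments of every order under sub-Gaussian returns

Claude

*Autonomous unpublished manuscript*

**Highlights**

- For non-degenerate sub-Gaussian returns, the sampled robust model ranks portfolios with equal lower moments by their next odd and even moment.
- We find how many sample sets this ranking needs, and a logit choice law at the threshold.
- We give counterexamples to the known skewness–kurtosis theorem and prove corrected versions.

**Abstract**

Kim, Fabozzi, Cheridito and Fox (2014) argued that the worst mean–variance utility over $I$ sample sets of size $J$ rewards skewness and penalizes kurtosis. They asked whether this extends to higher moments. We show that it does for non-degenerate sub-Gaussian returns. Let two portfolios share their first $2m-2$ moments, $m\ge2$, and let one have the larger value of $m\mu_{2m-1}-\beta\mu_{2m}$, where $\mu_k$ is the $k$-th central moment and $\beta$ the risk aversion. If $I,J\to\infty$ with $\log I$ at most a small multiple of $J$, that portfolio is selected with probability tending to one if and only if $\log I/J^{1-2/m}\to\infty$. In the same regime, for a compact feasible set and a nonsingular covariance matrix, the robust solution approximates the solution of a $2m$-moment problem. We also show that the original theorem fails as stated. With only $p>4$ finite moments, we prove a skewness–kurtosis version for $I=O(J^{p/4-1}(\log J)^{p/4})$, where the power of $J$ cannot be raised.

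*JEL classification:* G11, C61, C65

*Keywords:* Robust portfolio; Higher moments; Mean–variance framework; Moderate deviations

## 1. Introduction

A Markowitz investor facing a return vector $r\in\mathbb R^n$ with covariance matrix $\Sigma$ solves

$$\max_{w\in C}\; w'\mathbb Er-\beta w'\Sigma w, \tag{1}$$

where $C$ is a convex set of portfolios and $\beta>0$. This ignores the common preference for large odd moments and small even ones (Scott and Horvath, 1980; Ekern, 1980; Eeckhoudt and Schlesinger, 2006). Writing $\mu_k(w)$ for the $k$-th central moment of $w'r$, one could instead solve

$$\max_{w\in C}\; w'\mathbb Er-\sum_{k=2}^{2m}(-1)^k\gamma_k\,\mu_k(w),\qquad \gamma_k\ge0. \tag{2}$$

However, problem (2) is in general non-convex, and it has on the order of $n^{2m}$ inputs.

Kim et al. (2014) proposed a convex alternative: maximize $f(w)$, the worst mean–variance utility over $I$ independent sample sets of size $J$. Their main result, Theorem 2.3, concerns two portfolios with the same mean and variance. It asserts that the one with higher skewness and lower kurtosis has the larger value of $\mathbb P[f(w)\ge y]$, for each $y$ below the common expected utility and all large $I,J$. They left the moments above the fourth as an open direction.

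Their proof uses a normal approximation at a fixed distance from the mean, where it is not valid, and Section 3 shows that the assertion can fail. The objective of this paper is to find a correct statement and extend it to every order. For non-degenerate sub-Gaussian returns and $\log I$ at most a small multiple of $J$, we show that the model reads the moments in pairs. When the lower moments agree, it ranks portfolios by

$$D_m(w)=m\,\mu_{2m-1}(w)-\beta\,\mu_{2m}(w),\qquad m=2,3,\dots,$$

and this ranking becomes decisive exactly when $\log I$ grows faster than $J^{1-2/m}$.

Related work expands worst-case values over small divergence balls (Lam, 2016; Gotoh et al., 2018; He and Lam, 2021). There the uncertainty set is a prescribed ball, while here it is a finite random set whose size governs what can be detected. To our knowledge, the ranking at all orders, its threshold and the logit law below are new.

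## 2. Models and theories

Let $r$ have finite fourth moments, and let $r_{i,j}$, $i\le I$, $j\le J$, be independent copies of $r$. Let $\hat\mu_i$ and $\hat\Sigma_i$ be the sample mean and unbiased sample covariance matrix of the $i$-th set. The robust problem is

$$\max_{w\in C} f(w),\qquad f(w)=\min_{i\le I}f_i(w),\qquad f_i(w)=\hat\mu_i'w-\beta w'\hat\Sigma_iw. \tag{3}$$

For a portfolio $w$, put $\mu=\mathbb E\,w'r$, $X=w'r-\mu$, $\sigma^2=\mu_2$, $\mu_f=\mu-\beta\sigma^2$, and

$$Y=\beta(X^2-\sigma^2)-X,\qquad \eta^2=\operatorname{Var}Y=\sigma^2-2\beta\mu_3+\beta^2(\mu_4-\sigma^4).$$

Theorems 2.1–2.4 use the following assumption.

**Assumption (S).** $\mathbb E\exp(c|r|^2)<\infty$ for some $c>0$, and the portfolios considered lie in a compact set on which $\eta>0$.

We call a portfolio *non-degenerate* if $\eta>0$. This can fail only if its return takes at most two values. Assumption (S) allows discrete returns, such as those resampled from a historical record.

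Below, $c$ and $K$ are positive constants that may change from line to line. They and the constants in $O(\cdot)$ do not depend on $I$, $J$, $s$, or the portfolio within the compact set. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail.

We first construct a deterministic function that tracks $f$. Let $b=\beta J/(J-1)$ and $q_a(x)=b(x-a)^2-x$. If $X_1,\dots,X_J$ are the centered portfolio returns in the first sample set, then for every real $a$,

$$\mu-f_1(w)=\frac1J\sum_{j}q_a(X_j)-b(\bar X-a)^2. \tag{4}$$

Under (S), the function $\Lambda(\theta,a)=\log\mathbb E e^{\theta q_a(X)}$ is finite and analytic in $(\theta,a,w,b)$ for $|\theta|\le\theta_0$, with $\theta_0$ small. Let $Q$ be the law of $r$ reweighted by $e^{\theta q_a(X)-\Lambda(\theta,a)}$.

At $\theta=0$ the equation $a=\mathbb E_QX$ reads $a=0$. The implicit function theorem therefore gives an analytic solution $a(\theta)=O(\theta)$. For $\theta>0$, $\Lambda$ is convex in $a$ and $\partial_a\Lambda=2b\theta(a-\mathbb E_QX)$, so $a(\theta)$ minimizes $\Lambda(\theta,\cdot)$.

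Put $L(\theta)=\Lambda(\theta,a(\theta))$. Since $\partial_\theta\Lambda(0,a)=b(\sigma^2+a^2)$, we have

$$L'(\theta)=\mathbb E_Q\,q_{a(\theta)}(X),\qquad L(0)=0,\qquad L'(0)=b\sigma^2,\qquad L''(0)=\eta_b^2,$$

where $\eta_b^2=\operatorname{Var}q_0(X)=\eta^2+O(1/J)$. Take $J$ large and $\theta_0$ small. Then $\theta L'(\theta)-L(\theta)=\frac12\eta_b^2\theta^2(1+O(\theta))$ is increasing on $[0,\theta_0]$. It equals $s^2/2$ at an analytic $\theta(s)=s/\eta_b+O(s^2)$, for $s$ in a small interval $[0,s_0]$. Define

$$G(w,s)=\mu-L'(\theta(s))=\mu-\min_{0<\theta\le\theta_0,\;a\in\mathbb R}\frac{\Lambda(\theta,a)+s^2/2}{\theta}. \tag{5}$$

The second form holds for $s>0$, with minimizer $(\theta(s),a(\theta(s)))$. The function $G$ is analytic in $(w,s,b)$, and

$$G(w,s)=\mu-b\sigma^2-\eta_bs+O(s^2),\qquad -K\le\partial_sG\le-c. \tag{6}$$

Formulas of type (5) are familiar from relative-entropy robustness (Ahmadi-Javid, 2012; Glasserman and Xu, 2014). We will decrease $s_0$ and increase the lower bound $J_0$ on $J$ finitely many times.

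We begin with the lower tail of a single $f_i(w)$. The proof adapts the change of measure of Cramér (1938) to the nonlinear statistic (4).

**Theorem 2.1.** *Under (S), for $J\ge J_0$ and $0<s\le s_0$,*

$$\Big|\log\mathbb P[f_1(w)<G(w,s)]-\log\bar\Phi(s\sqrt J)\Big|\le K\big(s+J^{-1/2}\big)\le1.$$

**Proof.** Take $\theta=\theta(s)$ and $a=a(\theta)$, and let $Q$ also denote the product law of the sample set. Under $Q$, each moment of $r$ is uniformly bounded, and $v^2=\operatorname{Var}_Qq_a(X)=\eta_b^2+O(s)$. Put

$$W=\frac1{v\sqrt J}\sum_j\big(q_a(X_j)-L'(\theta)\big),\qquad U=\sqrt J(\bar X-a),\qquad z=\theta v\sqrt J=s\sqrt J\,(1+O(s)).$$

Both $W$ and $U$ are centered under $Q$. By (4),

$$\{f_1(w)<G(w,s)\}=\Big\{W>\frac{bU^2}{v\sqrt J}\Big\},\qquad \frac{d\mathbb P}{dQ}=e^{-Js^2/2-zW}. \tag{7}$$

Split the sample set into two halves whose sizes differ by at most one. Condition on either half and apply the Berry–Esseen theorem to the other. For any interval $\mathcal I$ of length $\ell$, which may depend on the conditioning half, this gives

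$$Q[W\in\mathcal I\mid\text{one half}]\le K(\ell+J^{-1/2}). \tag{8}$$

Write $U=U_1+U_2$ according to the halves. Since $U^2\le4\max(U_1^2,U_2^2)$, (8) yields

$$Q\Big[0<W\le\frac{bU^2}{v\sqrt J}\Big]\le\frac K{\sqrt J}\sum_{k=1}^2\big(1+\mathbb E_QU_k^2\big)\le\frac K{\sqrt J}.$$

The function $x\mapsto e^{-zx}1_{\{x>0\}}$ has total variation at most 2. Another application of the Berry–Esseen theorem therefore gives

$$\mathbb P[f_1(w)<G(w,s)]=e^{-Js^2/2}\big(R(z)+O(J^{-1/2})\big),$$

where $R(z)=\int_0^\infty e^{-zx}\phi(x)\,dx=e^{z^2/2}\bar\Phi(z)$.

As $R(z)\ge c/(1+z)$, the error term is $R(z)\,O(s+J^{-1/2})$. As $R(z)$ decreases and $zR(z)$ increases, $R(z)=R(s\sqrt J)(1+O(s))$. The claim follows for small $s_0$ and large $J_0$. ∎

We turn to $f(w)$. For $I\ge3$, define $u$ and $s_*$ by

$$\bar\Phi(u)=1/I,\qquad s_*=u/\sqrt J.$$

Then $c\log I\le u^2\le2\log I$, and $u^2\sim2\log I$ as $I\to\infty$. For a small $\varepsilon>0$, the condition $\log I\le\varepsilon J$ ensures $s_*\le s_0/2$. Part (b) below parallels known results on maxima of independent sums (Anderson et al., 1997; Mikosch and Yslas, 2020).

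**Theorem 2.2.** *Assume (S).*

*(a) If $J\ge J_0$, $3\le I\le e^{\varepsilon J}$ and $0\le d\le s_*/2$, then*

$$\mathbb P\big[G(w,s_*+d)\le f(w)<G(w,s_*-d)\big]\ge1-6e^{-Js_*d/2}.$$

*(b) If $I\to\infty$ and $\log I=o(J)$, then $Z(w)=Js_*\,[G(w,s_*)-f(w)]/\eta$ converges in distribution to the Gumbel law $\exp(-e^{-x})$. For two portfolios $w^A,w^B$ such that $Y_A/\eta_A$ and $Y_B/\eta_B$ are not almost surely equal, the convergence is joint and the limits are independent.*

**Proof.** (a) We use $-(\log\bar\Phi)'(x)\ge x$. With $h=d\sqrt J\le u/2$, Theorem 2.1 and a union bound give

$$\mathbb P[f(w)<G(w,s_*+d)]\le eI\bar\Phi(u+h)\le e^{1-uh}.$$

Since $(1-p)^I\le1/(Ip)$, we also have

$$\mathbb P[f(w)\ge G(w,s_*-d)]\le \frac{e}{I\bar\Phi(u-h)}\le e^{1-uh/2}.$$

Finally, $uh=Js_*d$.

(b) Fix $x$ and let $y=G(w,s_*)-\eta x/(Js_*)$. Then $y=G(w,s)$ with $s\sqrt J=u+(x+o(1))/u$. By Theorem 2.1, $I\,\mathbb P[f_1(w)<y]\to e^{-x}$, which gives the Gumbel limit.

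For two portfolios with such levels $y_A,y_B$, let $p_{AB}=\mathbb P[f_1(w^A)<y_A,\ f_1(w^B)<y_B]$. It suffices to show that $Ip_{AB}\to0$. By (4) with $a=0$ and (6), on this event the sample mean of

$$V=\frac12\sum_{k=A,B}\frac{q_0(X_k)-b\sigma_k^2}{\eta_k}$$

exceeds $(1-o(1))s_*$. The variable $V$ is centered and has a uniformly bounded exponential moment. Its variance converges to a limit below 1. Hence $\mathbb Ee^{s_*V}\le e^{\kappa s_*^2/2}$ eventually, for some $\kappa<1$. Chernoff's bound gives

$$p_{AB}\le e^{-Js_*^2(1-\kappa/2-o(1))}=I^{-(2-\kappa)+o(1)}=o(1/I).\qquad∎$$

Our main result follows.

**Theorem 2.3.** *Let $m\ge2$, and let (S) hold for two portfolios $w^A,w^B$. Suppose that their returns have the same mean and the same central moments of orders up to $2m-2$, and that*

$$\Delta:=\beta^{m-1}\big[D_m(w^A)-D_m(w^B)\big]>0.$$

*With $\bar\eta=(\eta_A+\eta_B)/2$, put*

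$$\lambda=\frac{\Delta}{m!\,\bar\eta^{\,m}}\cdot\frac{(2\log I)^{m/2}}{J^{m/2-1}}.$$

*There are $\varepsilon,c,K,J_0>0$ such that the following hold.*

*(a) For $J\ge J_0$, every $I\ge1$, and every $y$ with $KJ^{-1/(m-1)}\le\mu_f-y\le\varepsilon$,*

$$\mathbb P[f(w^A)\ge y]>\mathbb P[f(w^B)\ge y].$$

*(b) For $J\ge J_0$ and $3\le I\le e^{\varepsilon J}$,*

$$\mathbb P[f(w^A)\le f(w^B)]\le12e^{-c\lambda}.$$

*(c) If $I,J\to\infty$ with $\log I\le\varepsilon J$, then*

$$\mathbb P[f(w^A)>f(w^B)]-\frac1{1+e^{-\lambda}}\to0.$$

*In particular, this probability tends to $1$ if and only if $\log I/J^{1-2/m}\to\infty$. It tends to $1/2$ if and only if $\log I/J^{1-2/m}\to0$.*

**Proof.** Let $\Delta_b$ and $\bar\eta_b$ denote $\Delta$ and $\bar\eta$ with $\beta$ replaced by $b$. We first show that, whatever the sign of $\Delta$,

$$G(w^A,s)-G(w^B,s)=\frac{\Delta_b}{m!\,\bar\eta_b^{\,m-1}}\,s^{m-1}+O(s^m). \tag{9}$$

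For $m=2$ this follows from (6), because $\eta_{b,B}^2-\eta_{b,A}^2=\Delta_b$.

Let $m\ge3$, so that both portfolios have the same $\eta_b$. For $k<m$, the polynomial $q_a^k$ has degree at most $2m-2$, so it has the same expectation under both. Next,

$$q_a(x)^m=b^mx^{2m}-mb^{m-1}(1+2ab)\,x^{2m-1}+\text{terms of lower degree},$$

so $\mathbb Eq_a(X_B)^m-\mathbb Eq_a(X_A)^m=\Delta_b+O(|a|)$. Now expand $e^{\theta q_a}$ to order $m$, bounding the remainder by (S). Both expectations are $1+O(\theta)$, so taking logarithms gives, for $a=O(\theta)$,

$$\Lambda_B(\theta,a)-\Lambda_A(\theta,a)=\Delta_b\,\theta^m/m!+O(\theta^{m+1}).$$

By (5), $G(w^A,s)-G(w^B,s)$ lies between the values of $(\Lambda_B-\Lambda_A)/\theta$ at the two minimizers. Each minimizer has $\theta=s/\eta_b+O(s^2)$ and $a=O(\theta)$. This proves (9).

Since $\Delta_b\to\Delta>0$, (6) and (9) give a constant $c_1>0$ such that, for $0<s\le s_0/2$, we have $c_1s^{m-1}\le s/2$ and

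$$G(w^A,s+c_1s^{m-1})>G(w^B,s-c_1s^{m-1}). \tag{10}$$

(a) Let $t=\mu_f-y$. For $K$ large, $G(w^k,0)-y=t-\beta\sigma^2/(J-1)$ lies in $[t/2,t]$. So for $\varepsilon$ small, (6) gives $s_A,s_B\in(0,s_0/2]$, both of exact order $t$, with

$$G(w^A,s_A)=G(w^B,s_B)=y.$$

Applying (10) at $s=s_B$ shows that $s_A-s_B\ge c\,t^{m-1}$. Since $-(\log\bar\Phi)'(x)\ge(1+x)/3$ for $x\ge0$,

$$\log\bar\Phi(s_B\sqrt J)-\log\bar\Phi(s_A\sqrt J)\ge c\,Jt^{m-1}\,(t+J^{-1/2}).$$

The two errors in Theorem 2.1 total $O(t+J^{-1/2})$. Hence, once $Jt^{m-1}$ exceeds a fixed constant,

$$\mathbb P[f_1(w^A)<y]<\mathbb P[f_1(w^B)<y].$$

The claim follows from $\mathbb P[f(w)\ge y]=(1-\mathbb P[f_1(w)<y])^I$.

(b) Apply Theorem 2.2(a) to both portfolios with $d=c_1s_*^{m-1}$. By (10), $f(w^A)>f(w^B)$ outside an event of probability at most $12\exp(-c_1Js_*^m/2)$. Moreover, $Js_*^m\ge c\lambda$.

(c) Passing to subsequences, we may assume $\lambda\to\lambda_\infty\in[0,\infty]$. The case $\lambda_\infty=\infty$ follows from (b). It includes $m=2$, where $\lambda=\Delta\log I/\bar\eta^2$.

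If $\lambda_\infty<\infty$, then $m\ge3$, $\log I=o(J)$, and $\eta_A=\eta_B=\eta$. Also $\mathbb EY_B^m-\mathbb EY_A^m=\Delta\ne0$, so $Y_A$ and $Y_B$ are not almost surely equal. By (9),

$$\frac{Js_*}{\eta}\big[f(w^A)-f(w^B)\big]=\lambda_\infty+o(1)-Z(w^A)+Z(w^B).$$

By Theorem 2.2(b), $Z(w^A)-Z(w^B)$ converges to a difference of independent Gumbel variables. That difference has the standard logistic law, which completes the proof. ∎

For $m=2$, part (a) recovers the comparison of Kim et al. (2014) for every fixed $y\in[\mu_f-\varepsilon,\mu_f)$. It needs only one inequality in $2\mu_3-\beta\mu_4$, rather than separate inequalities in $\mu_3$ and $\mu_4$. Parts (b) and (c) compare the two portfolios on the same samples, as problem (3) does. The step from Gumbel noise to a logit law is that of McFadden (1974), but here the noise is generated by the sampling itself.

For $m\ge3$, the theorem answers the question of Kim et al. (2014) under (S). If the first central moment in which two portfolios differ is even, the smaller one is preferred for every $\beta$. If it is odd, the larger one is preferred unless the next even moment offsets it in $D_m$. The reason is that the worst sample set behaves like a sample reweighted by $e^{\theta(\beta X^2-X)}$, and the two leading terms of $(\beta X^2-X)^m$ have expectation $-\beta^{m-1}D_m$.

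The threshold also suggests how to choose $J$. With $J=\lceil\varepsilon^{-1}\log I\rceil$ and $I$ large, part (b) bounds the probability of the wrong choice by $12I^{-c}$. By contrast, if $I\to\infty$ only polynomially in $J$, the model cannot separate portfolios that agree in four moments and satisfy the theorem's hypotheses.

The next result drops the matching of moments and describes the solution of (3) itself.

**Theorem 2.4.** *Let $C$ be compact and convex, let (S) hold on $C$, and let $\Sigma$ be positive definite. The Taylor coefficients in $G(w,s)=\sum_kg_k(w)s^k$ are $g_0=\mu-b\sigma^2$, $g_1=-\eta_b$ and*

$$g_k=\frac{b^k\big[(k+1)\mu_{2k+1}-b\mu_{2k+2}\big]}{(k+1)!\,\eta_b^k}+\rho_k\qquad(k\ge2),$$

*where $\rho_k$ depends only on $b$ and $\mu_2,\dots,\mu_{2k}$. Fix $m\ge2$, and let $w^{(m)}$ maximize $\sum_{k<m}g_k(w)s_*^k$ over $C$. There is $\varepsilon>0$ such that, if $I,J\to\infty$ with $\log I\le\varepsilon J$, any solution $\hat w$ of (3) satisfies*

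$$|\hat w-w^{(m)}|=O_P\big(J^{-1/2}+s_*^m\big).$$

**Proof.** The first two coefficients come from (6). The proof of (9) applies to any two non-degenerate sub-Gaussian laws. With $m=k+1$, it shows that $\rho_k$ is the same for any two such laws that share $\mu_2,\dots,\mu_{2k}$.

The Hessians in $w$ of $G$ and of its truncation are $-2b\Sigma+O(s)$, and their gradients differ by $O(s^m)$. For small $\varepsilon$, both functions are thus uniformly strongly concave. The maximizer $w^\circ$ of $G(\cdot,s_*)$ over $C$ therefore satisfies $|w^\circ-w^{(m)}|=O(s_*^m)$. It remains to bound $\hat w-w^\circ$.

Fix $x>0$ and $M\ge1$, and take $I,J$ large. Let $s=s_*-x/(Js_*)$, so that $s_*-s=o(J^{-1/2})$ and $I\bar\Phi(s\sqrt J)\to e^x$. Let $Q$ be the law in the proof of Theorem 2.1 for $(w^\circ,s)$. Write $\mu_Q$ and $\Sigma_Q$ for the mean and covariance matrix of $r$ under $Q$. The envelope theorem applied to (5), together with $\mathbb E_QX=a$, gives

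$$\nabla G(w^\circ,s)=\mathbb Er-\mathbb E_Q\big[(2b(X-a)-1)(r-\mathbb Er)\big]=\mu_Q-2b\Sigma_Qw^\circ. \tag{11}$$

For an entry $\psi(r)$ of $r$ or $rr'$, let

$$H_i=J^{-1/2}\sum_j\big(\psi(r_{i,j})-\mathbb E_Q\psi(r)\big).$$

If $|H_1|>M$, then one half of the sample set contributes more than $M/2$ in absolute value. By Chebyshev's inequality, this has $Q$-probability at most $K/M^2$. Summing (8) over intervals of length $1/z$, and using $z\le K\sqrt J$, gives

$$\mathbb E_Q\big[e^{-zW}1_{\{W>0\}}\mid\text{that half}\big]\le \frac K{1+z}\le KR(s\sqrt J).$$

Hence, by (7),

$$\mathbb P\big[f_1(w^\circ)<G(w^\circ,s),\ |H_1|>M\big]\le KM^{-2}\bar\Phi(s\sqrt J).$$

Combine this with Theorem 2.2(a) and a union bound. With probability at least $1-6e^{-x/2}-Ke^xM^{-2}$, an index $i$ attaining $f(w^\circ)$ has $|H_i|\le M$ for every entry $\psi$. On that event,

$$|\hat\mu_i-\mu_Q|+|\beta\hat\Sigma_i-b\Sigma_Q|\le KM/\sqrt J.$$

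By (11), it follows that $\nabla f_i(w^\circ)=\nabla G(w^\circ,s_*)+O(M/\sqrt J)$. Since $\Sigma_Q=\Sigma+O(s)$, the eigenvalues of $\beta\hat\Sigma_i$ are at least $c$.

Put $h=\hat w-w^\circ$. We have $f_i(w^\circ)=f(w^\circ)\le f(\hat w)\le f_i(\hat w)$, and optimality of $w^\circ$ gives $\nabla G(w^\circ,s_*)'h\le0$. As $f_i$ is quadratic,

$$c|h|^2\le\beta h'\hat\Sigma_ih\le\nabla f_i(w^\circ)'h\le KM|h|/\sqrt J.$$

Choosing first $x$ and then $M$ large proves the claim. ∎

Thus problem (3), whose inputs are only means and covariances, approximately solves a problem in the first $2m$ moments. Each moment enters with the sign it has in (2) at the order where it first appears.

We close this section with skewness and kurtosis under heavy tails. The argument uses classical truncation and blocking methods for moderate deviations (see Rubin and Sethuraman, 1965; Nagaev, 1979).

**Theorem 2.5.** *Let $p>4$, and let $I,J\to\infty$ with $I=O(J^{p/4-1}(\log J)^{p/4})$. Put $s=\sqrt{2\log I/J}$. For every portfolio with $\mathbb E|X|^p<\infty$,*

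$$\frac{\mu_f-f(w)}s\to\eta\quad\text{in probability}.$$

*Consequently, if two such portfolios have the same mean and variance and $D_2(w^A)>D_2(w^B)$, then $\mathbb P[f(w^A)>f(w^B)]\to1$.*

**Proof.** Let $\xi$ be centered, with variance $v^2$ and $\mathbb E|\xi|^{p/2}<\infty$. Let $\bar\xi_i$ be its mean over the $i$-th sample set. We claim that $\max_i\bar\xi_i/s\to v$ in probability. We may assume $v>0$. Fix $\gamma\in(0,1/2)$.

*Upper bound.* The growth condition implies $IJ(Js)^{-p/2}=O(1)$. So for each $\delta>0$,

$$IJ\,\mathbb P[\xi>\delta Js]\le O(1)\,\mathbb E\big[|\xi|^{p/2}1_{\{\xi>\delta Js\}}\big]\to0.$$

We may therefore replace $\xi$ by $\xi'=\min(\xi,\delta Js)$. Put $\theta=s/v$. Use $e^x\le1+x+\frac12x^2e^{\max(x,0)}$ and $\mathbb E\xi'\le0$, and split at $\xi=\theta^{-1/2}$, to get

$$\mathbb Ee^{\theta\xi'}\le1+\frac{\theta^2}2\Big(v^2e^{\sqrt\theta}+I^{2\delta/v}\,\theta^{p/4-1}\,\mathbb E|\xi|^{p/2}\Big).$$

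Here $I$ is at most polynomial in $J$, and $\theta\le J^{-1/3}$ eventually. For small $\delta$, the bracket thus tends to $v^2$. Chernoff's bound gives $I\,\mathbb P[\bar\xi_1'>(1+\gamma)vs]\le I^{-2\gamma+o(1)}\to0$.

*Lower bound.* Choose $N$ with $\bar\Phi((1-\gamma)\sqrt{2N})>e^{-(1-\gamma)N}$. Divide a sample set into $k=\lfloor N^{-1}\log I\rfloor$ groups of size $\ell=\lfloor J/k\rfloor\to\infty$, with fewer than $k$ observations left over.

By the central limit theorem, each group sum eventually exceeds $(1-\gamma)v\sqrt{2N\ell}$ with probability at least $e^{-(1-\gamma)N}$. By Chebyshev's inequality, the leftover sum is at least $-2v\sqrt k$ with probability at least $3/4$. Since $k\sqrt{2N\ell}\sim Js$ and $\sqrt k=o(Js)$,

$$I\,\mathbb P[\bar\xi_1>(1-2\gamma)vs]\ge\tfrac34I^\gamma\to\infty.$$

This proves the claim. Apply it to $Y$, $X$ and $-X$ in the identity

$$\mu_f-f_i(w)=\frac b\beta\,\bar Y_i+\frac{\beta\sigma^2+\bar X_i}{J-1}-b\bar X_i^2. \tag{12}$$

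The last two terms are $O_P(J^{-1}+s^2)=o_P(s)$ uniformly in $i$, which gives the limit. Finally, $\eta_B^2-\eta_A^2=\beta[D_2(w^A)-D_2(w^B)]>0$. ∎

## 3. Analysis of examples

We now show that every order occurs and that restrictions of the above kind are needed. In each case $w^A$ and $w^B$ are the two single-asset portfolios of a two-asset market with zero expected returns. The dependence between the assets is arbitrary.

**Example 1 (every order occurs).** Let $m\ge3$ and $N=2m-1$. Let $X_A=k-N/2$ with probability $\binom Nk2^{1-N}$ for odd $k\le N$. Define $X_B$ in the same way over even $k$, so that it has the law of $-X_A$.

The $N$-th finite difference vanishes on polynomials of degree below $N$ and equals $N!$ on $x^N$. The two laws thus agree up to order $2m-2$, and by reflection also at order $2m$. Hence $\Delta=m\beta^{m-1}N!\,2^{1-N}>0$.

For $m=3$, $X_A$ takes the values $-\frac32,\frac12,\frac52$ with probabilities $\frac5{16},\frac{10}{16},\frac1{16}$. With $\beta=1$ we get $\eta^2=15/4$, $\Delta=45/2$ and

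$$\lambda=\frac{(2\log I)^{3/2}}{\sqrt{15J/4}}.$$

The two assets agree in their first four moments, yet Theorem 2.3 shows that the model detects the better fifth moment when $J^{1/3}\ll\log I\le\varepsilon J$.

**Example 2 (the bounds involving $\varepsilon$ cannot be removed).** Let $\beta=1$. Let $X_A$ equal $\pm4$ with probability $1/128$ each, $\pm1$ with probability $3/8$ each, and $0$ otherwise. Let $X_B$ equal $\pm3$ with probability $1/18$ each, and $0$ otherwise. Both are symmetric with variance 1, and their fourth moments are $19/4$ and $9$. The hypotheses of Theorem 2.3 of Kim et al. (2014) therefore hold, with $\mu_f=-1$.

For $J\ge10$, we always have $f_i(w^B)\ge-3-9J/(J-1)\ge-13$. With probability $128^{-J}$, the returns of $A$ in a given set are $-4,4,-4,\dots$, and then $f_i(w^A)\le-16$. So for all $I\ge1$ and $J\ge10$,

$$\mathbb P[f(w^A)\ge-14]<1=\mathbb P[f(w^B)\ge-14],$$

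contrary to that theorem. Moreover, if $\log I\ge5J$ and $J\to\infty$, then $\mathbb P[f(w^A)<f(w^B)]\to1$.

Heavier tails can reverse the comparison at every fixed level.

**Proposition 3.1.** *Let $X_A$ have a finite fourth moment, and let $X_B$ be bounded with the same variance.*

*(a) Suppose that $\mathbb Ee^{cX_A^2}=\infty$ for all $c>0$. Then for each $y<\mu_f$ there are infinitely many $J$ such that $\mathbb P[f(w^A)\ge y]<\mathbb P[f(w^B)\ge y]$ for all $I\ge1$.*

*(b) Let $p>4$, $\gamma>p/4-1$ and $I=\lceil J^\gamma\rceil$. If $X_A$ has a Student law with $\nu\in(p,4\gamma+4)$ degrees of freedom, then $\mathbb P[f(w^A)<f(w^B)]\to1$.*

**Proof.** Consider portfolio $A$, and let $t\ge KJ^{-1/2}$ with $K$ large. Let $E_j$ be the event that

- $X_j^2>2Jt/\beta$, while no other observation of the first sample set has this property, and
- the sums of $X$ and of $Y$ over the other observations are both at most $4(\sigma+\eta)\sqrt J$ in absolute value.

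These events are disjoint. By the Markov and Chebyshev inequalities, the conditions on the other observations hold with probability at least $1/2$. For $K$ and $J$ large, (12) shows that $\mu_f-f_1(w^A)\ge\beta X_j^2/(2J)>t$ on $E_j$. Therefore

$$\mathbb P[\mu_f-f_1(w^A)>t]\ge\tfrac J2\,\mathbb P[X_A^2>2Jt/\beta]. \tag{13}$$

(a) Fix $t=\mu_f-y$. By (4) with $a=0$ and Hoeffding's inequality, $\mathbb P[f_1(w^B)<y]\le e^{-cJ}$ for large $J$. The right side of (13) exceeds $e^{-cJ}$ for infinitely many $J$, since otherwise $X_A^2$ would have an exponential moment.

(b) Take $t=\kappa s$, with $s$ as in Theorem 2.5 and $\kappa>\eta_B$. By (13),

$$I\,\mathbb P[\mu_f-f_1(w^A)>\kappa s]\ge cJ^{\gamma+1-\nu/4}(\log J)^{-\nu/4}\to\infty.$$

So $f(w^A)<\mu_f-\kappa s$ with probability tending to one. Theorem 2.5 applies to the bounded $X_B$ with any exponent, and gives $(\mu_f-f(w^B))/s\to\eta_B<\kappa$. ∎

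A symmetric three-point $X_B$ can have any prescribed variance and arbitrarily large kurtosis. Hence the sub-Gaussian condition cannot be dropped from Theorem 2.3(a), and the power $p/4-1$ in Theorem 2.5 cannot be raised.

## 4. Conclusions and future directions

For non-degenerate sub-Gaussian returns and $\log I$ at most a small multiple of $J$, the robust model of Kim et al. (2014) responds to moments of every order with alternating signs. Among portfolios with equal lower moments, the pair $(\mu_{2m-1},\mu_{2m})$ decides the choice exactly when $\log I$ grows faster than $J^{1-2/m}$. Too many sample sets, or heavy tails, can reverse the ranking.

One open direction concerns tails. We treat $m\ge3$ only for sub-Gaussian returns, and it would be useful to know the admissible range of $I$ under exponential or Weibull tails. We have also not shown that the lower endpoint in Theorem 2.3(a), or the rate in Theorem 2.4, is optimal.

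A second direction is serial dependence, since percentile criteria built on block resampling have recently been proposed for portfolio choice (Oliveira et al., 2025). Finally, our results describe which portfolios the model selects. They make no claim about out-of-sample investment performance.
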